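# On the limit points of nonmonotone trust-region approaches: sharp conditions on the expansion factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Rashidi proposed nonmonotone trust-region methods in which a monotone or hybrid ratio decides whether the radius is enlarged to $\max\{\Delta,\gamma_2\|d\|\}$ or reduced to $\gamma_1\|d\|$. They state that every limit point is second-order stationary. We show that this fails for every $\gamma_2>1$ and find the sharp replacement. Under their assumptions, with a bounded level set and an averaged reference value whose weights stay away from one, the Hessian $G$ at every limit point satisfies $\lambda_{\min}(G)\ge-\nu_*\|G\|$ for an explicit $\nu_*$. If each step is the better of the Cauchy point and an eigenpoint, the constant is $1/(2\gamma_2^2)$. Smooth examples in four variables show that neither constant can be lowered, the second even with exact Hessians. We also treat the maximum reference value with memory $N\ge1$, bounded model matrices and Cauchy decrease. On smooth convex problems with bounded level sets, the monotone ratio guarantees that the gradients tend to zero if and only if $\gamma_1\gamma_2^N<1$. The hybrid and classical ratios never guarantee it.

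*Keywords:* Unconstrained optimization, trust-region radius, nonmonotone technique, second-order stationarity, counterexample.

*AMS Subject Classification 2010:* 90C30, 65K05.

## 1 Introduction

Trust-region methods, which go back to Powell [11], minimize a model of the objective over a ball whose radius reflects the past accuracy of the model. One of their attractions is that they can exploit negative curvature, even when the subproblem is solved only approximately; see Shultz, Schnabel and Byrd [13] and Conn, Gould and Toint [4].

Nonmonotone variants compare a trial value with a reference value built from earlier iterates. The usual choices are the maximum of Grippo, Lampariello and Lucidi [8] and the average of Zhang and Hager [14], which Mo, Liu and Yan [10] brought into the trust-region setting. Amini and Rashidi [3] use such a value to accept steps, but update the radius by the monotone ratio or by a hybrid ratio. For the average, they state that the gradients tend to zero [3, Theorem 2] and that all limit points are second-order stationary [3, Theorem 6]. A remark at the end of their Section 3 extends both statements to the maximum.

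Results about *all* limit points are sensitive to the radius update. Theorem 6.6.8 of [4], to which [3] refers, requires a small radius to grow by a fixed factor after every very successful step, and Section 6.6 of that book discusses the failure of the conclusion without such a requirement. Conn, Scheinberg and Vicente [5] force growth when the radius is small relative to a criticality measure. Recently, Rieussec and Bastin [12] gave a second-order theory for several families of updates, including a step-driven one whose radius vanishes near a nondegenerate minimizer. The update in [3] is the common practical rule $\max\{\Delta,\gamma_2\|d\|\}$; see also [7]. It enlarges the radius after a very successful boundary step, but leaves it unchanged after a short one.

This paper determines how much negative curvature that rule can leave at a limit point. Theorem 2 gives a bound for the averaged reference value, which includes the monotone method. Theorem 4 shows that the bound is sharp, and so disproves [3, Theorem 6]. For instance, with exact Hessians, Cauchy–eigenpoint steps and the value $\gamma_2=3$ used in [3], the supremum of $-\lambda_{\min}(G)/\|G\|$ over all problems and limit points is exactly $1/18$. We know of no earlier bound or counterexample of this kind for this rule.

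For the maximum, even first-order stationarity is in question. Analyses such as [8, 9] use a guaranteed decrease that controls the step length, and the Cauchy condition provides no such control. Theorems 1 and 3 show that, on convex problems, the monotone ratio makes up for this exactly when $\gamma_1\gamma_2^N<1$.

Section 2 fixes the algorithms. Section 3 proves the convergence guarantees, Section 4 constructs the matching examples, and Section 5 concludes.

## 2 Algorithmic framework

We minimize $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and Hessian $G$. Norms are Euclidean, and $f_k,g_k,G_k$ denote values at $x_k$. Given a symmetric matrix $B_k$ and a reference value $A_k\ge f_k$, put

$$\mathrm{Pred}_k(d)=-g_k^Td-\tfrac12d^TB_kd,\qquad \rho=\frac{f_k-f(x_k+d)}{\mathrm{Pred}_k(d)},\qquad \hat\rho=\frac{A_k-f(x_k+d)}{\mathrm{Pred}_k(d)}.$$

The reference value is either the *maximum*

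$$A_k=\max_{0\le j\le\min\{k,N\}}f_{k-j},\tag{1}$$

or the *average*, defined by $A_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad A_{k+1}=\frac{\eta_kQ_kA_k+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}<1.\tag{2}$$

The choice $\eta_k\equiv0$ gives the monotone method.

**Algorithm 1: Nonmonotone trust-region framework**

**Input:** $x_0$, a radius $\Delta>0$, constants $0<\mu_1<\mu_2<1$ and $0<\gamma_1<1<\gamma_2$, and an integer $\mathscr I\ge1$. Set $k=0$ and $\mathtt{Flag}=0$.

**Step 1.** Compute a trial step $d$ with $\|d\|\le\Delta$ and $\mathrm{Pred}_k(d)>0$.

**Step 2.** Compute $r$ by one of the following rules, fixed throughout the run.

- *Monotone ratio:* $r=\rho$.
- *Hybrid ratio:* $r=\hat\rho$ if $\mathtt{Flag}\ge\mathscr I$ and $\hat\rho\ge\mu_2$, and $r=\rho$ otherwise.
- *Classical ratio:* $r=\hat\rho$.

**Step 3.** Replace $\Delta$ by

$$\begin{cases}\max\{\Delta,\gamma_2\|d\|\},&r\ge\mu_2,\\ \Delta,&\mu_1\le r<\mu_2,\\ \gamma_1\|d\|,&r<\mu_1.\end{cases}$$

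Increase $\mathtt{Flag}$ by one if $\rho\ge\mu_2$, and reset it to zero if $r<\mu_1$.

**Step 4.** If $\hat\rho\ge\mu_1$, set $x_{k+1}=x_k+d$, form $A_{k+1}$ and $B_{k+1}$, and increase $k$. Return to Step 1.

The monotone and hybrid ratios give Algorithms 1 and 2 of [3]. Note that $\rho\le r\le\hat\rho$. The index $k$ counts accepted steps. We write $d_k$ for the step accepted at $x_k$, $\Delta_k$ for the radius with which it was computed, and $\mathrm{Pred}_k=\mathrm{Pred}_k(d_k)$. A *run* is an infinite sequence of iterates with $g_k\ne0$.

**Remark 1.** The pseudocode in [3] returns to Step 1 after every radius reduction, before testing acceptance. Read literally, its Algorithm 1 would be monotone. We follow the description in the abstract and text of [3]. The proofs of Theorems 2 and 4, and of the hybrid case of Theorem 3, apply unchanged to the literal reading.

**Definition 1.** Let $\tau_k=\lambda_{\min}(B_k)$. The *Cauchy point* maximizes $\mathrm{Pred}_k$ along $-g_k$ within the trust region. If $\tau_k<0$, an *eigenpoint* is a vector $\Delta e$, where $e$ is any unit eigenvector for $\tau_k$ with $g_k^Te\le0$. A *Cauchy–eigenpoint step* is whichever of the two has the larger predicted reduction. The Cauchy point is taken in a tie or if $\tau_k\ge0$.

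## 3 Global convergence properties

We use the assumptions of [3], stating explicitly the boundedness of the level set that is also used there.

**(H1)** $f$ is twice continuously differentiable and $L(x_0)=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** There is $M>0$ such that $\|B_k\|\le M$ for all $k$.

**(H3)** There is $\kappa_{\rm mdc}\in(0,1)$ such that every trial step satisfies
$$\mathrm{Pred}_k(d)\ge\kappa_{\rm mdc}\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\}.$$

For both reference values, acceptance gives $f_{k+1}\le A_{k+1}\le A_k$. Hence the iterates stay in the compact set $L(x_0)$ and $\{A_k\}$ converges. The first two lemmas are standard, and we include their proofs for completeness.

**Lemma 1.** *Suppose that (H1)–(H3) hold. For each $\varepsilon>0$ there is $\delta>0$ such that $\rho\ge\mu_2$ whenever $\|g_k\|\ge\varepsilon$ and $\|d\|\le\delta$. If $\|g_k\|\ge\varepsilon$ for all large $k$, then $\inf_k\Delta_k>0$.*

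*Proof.* For $\|d\|\le1$, the actual and predicted reductions differ by at most $C\|d\|^2$, with $C$ independent of $k$. Also $\mathrm{Pred}_k(d)\ge\kappa_{\rm mdc}\varepsilon\min\{\|d\|,\varepsilon/M\}$. This proves the first assertion. Consequently, a radius reduction at such an iterate leaves a radius greater than $\gamma_1\delta$, which proves the second. □

**Lemma 2.** *Suppose that (H1)–(H3) hold and the average (2) is used. Then $\mathrm{Pred}_k\to0$ and $g_k\to0$.*

*Proof.* Since $Q_k\le1/(1-\eta_{\max})$,
$$0<\mu_1\mathrm{Pred}_k\le A_k-f_{k+1}=Q_{k+1}(A_k-A_{k+1})\to0.$$
In particular, $\{f_k\}$ converges.

Suppose that $\|g\|\ge\varepsilon>0$ on a ball $U$ centered at a limit point. By (H3), $\Delta_k\to0$ along the iterates in $U$. Lemma 1 then gives $f_k-f_{k+1}\ge\mu_2\kappa_{\rm mdc}\varepsilon\|d_k\|$ for all large $k$ with $x_k\in U$. As $\{f_k\}$ is a Cauchy sequence, a sufficiently late iterate near the center of $U$ is followed only by iterates in $U$. Thus $\Delta_k\to0$, contrary to Lemma 1. □

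For the maximum, the argument of [8] gives $\mathrm{Pred}_k\to0$ along a subsequence with bounded gaps. The monotone ratio adds the information that every uphill step reduces the radius.

**Theorem 1.** *Suppose that (H1)–(H3) hold, that Algorithm 1 uses the maximum (1) and the monotone ratio, and that $\gamma_1\gamma_2^N<1$. Then $\limsup_k f_k$ is the value of $f$ at a stationary point. If $f$ is convex, then $f_k\to\min f$ and $g_k\to0$.*

*Proof.* Put $A=\lim A_k=\limsup f_k$, and suppose that $A$ is not a stationary value. By compactness, there is $\varepsilon>0$ such that
$$x\in L(x_0),\quad |f(x)-A|\le\varepsilon\quad\Longrightarrow\quad\|g(x)\|\ge\varepsilon.\tag{3}$$
Choose $l(k)\in[k-N,k]$ with $f_{l(k)}=A_k$, and let $J=\{l(k)-1:k>N\}$. Consecutive elements of $J$ differ by at most $N+1$. For $j=l(k)-1$ we have $f_{j+1}\ge A$ and $\mu_1\mathrm{Pred}_j\le A_j-A_k\to0$.

Fix $\delta>0$ and take $j\in J$ large, so that $f_j\le A+\varepsilon$. If $f_j<A-\varepsilon$, the step $d_j$ goes uphill, and so $\Delta_{j+1}\le\gamma_1\Delta_j$. Otherwise, (3) and (H3) give $\Delta_j\le\delta$. Since always $\Delta_{k+1}\le\gamma_2\Delta_k$, the next element $j'$ of $J$ satisfies
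$$\Delta_{j'}\le\max\{\gamma_1\gamma_2^N\Delta_j,\ \gamma_2^{N+1}\delta\}.$$
As $\gamma_1\gamma_2^N<1$ and $\delta$ is arbitrary, $\Delta_j\to0$ along $J$, and hence $\Delta_k\to0$.

It follows that $x_k-x_{l(k)}\to0$ and $f_k\to A$. Now (3) and Lemma 1 contradict $\Delta_k\to0$. The convex case follows because the only stationary value is then $\min f$. □

The second-order analysis uses the two further assumptions of [3].

**(H4)** If $g_k\to0$, then $\|G_k-B_k\|\to0$.

**(H5)** There is $\kappa_{\rm sod}\in(0,\frac12)$ such that, when $\tau_k<0$, every trial step satisfies
$$\mathrm{Pred}_k(d)\ge\kappa_{\rm sod}|\tau_k|\min\{\tau_k^2,\Delta^2\}.$$

Cauchy–eigenpoint steps satisfy (H3) with $\kappa_{\rm mdc}=\frac12$ [4, Section 6.3]. They also satisfy (H5), because an eigenpoint predicts a reduction of at least $\frac12|\tau_k|\Delta^2$.

The next lemma shows that, near a limit point with negative curvature, the radius is almost constant over arbitrarily long stretches.

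**Lemma 3.** *Suppose that (H1)–(H5) hold and the average (2) is used. Let $x_*$ be a limit point with $\lambda=-\lambda_{\min}(G(x_*))>0$. For every integer $T\ge1$ there is $k\ge T$ such that $x_k,\dots,x_{k+T}$ lie within $1/T$ of $x_*$, $\Delta_k\le1/T$, and*
$$\Delta_{i+1}=\max\{\Delta_i,\gamma_2\|d_i\|\}\quad(k\le i<k+T),\qquad\Delta_{k+T}\le(1+1/T)\Delta_k.\tag{4}$$

*Proof.* By Lemma 2 and (H4), $\|B_k-G_k\|\to0$. Choose a ball $U$ about $x_*$, of radius $R\le1/T$, and $k_0\ge T$ such that $\tau_k\le-\lambda/2$ whenever $k\ge k_0$ and $x_k\in U$.

At these iterates, a trial with $\Delta\le\lambda/2$ predicts a reduction of at least $\kappa_{\rm sod}\lambda\Delta^2/2$. Its model error is at most
$$\tfrac12\Delta^2\sup_{\|x-x_k\|\le\Delta}\|G(x)-B_k\|.$$
After increasing $k_0$, there is therefore $\delta>0$ such that every such trial with $\Delta\le\delta$ has $\rho\ge\mu_2$.

By (H5) and $\mathrm{Pred}_k\to0$, we have $\Delta_k\to0$ along the iterates in $U$. Increase $k_0$ so that these radii are at most $\min\{\delta/\gamma_2,1/T\}$. If $i\ge k_0$ and $x_i,x_{i+1}\in U$, then $d_i$ has $\rho\ge\mu_2$ and the first trial at $x_{i+1}$ is accepted. This gives the equality in (4). The radii are thus nondecreasing during each stay in $U$, so every stay is finite.

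Suppose that the inequality in (4) fails for every block of $T+1$ consecutive iterates in $U$ after $k_0$. Take $i\ge k_0$ with $\|x_i-x_*\|\le R/2$, and let $x_{j+1}$ be the first later iterate outside $U$. Then
$$\frac R2\le\sum_{k=i}^j\Delta_k\le\Delta_j\sum_{m\ge0}(1+1/T)^{-\lfloor m/T\rfloor}=T(T+1)\Delta_j.$$
The right side tends to zero as $i\to\infty$, a contradiction. □

Define
$$\nu_*=\begin{cases}\min\left\{1,\dfrac1{\kappa_{\rm mdc}\kappa_{\rm sod}\gamma_2^2}\right\},&\gamma_2\kappa_{\rm mdc}>1,\\[2mm]1,&\gamma_2\kappa_{\rm mdc}\le1.\end{cases}\tag{5}$$

**Theorem 2.** *Suppose that (H1)–(H5) hold and Algorithm 1 uses the average (2), with any of the three ratios. Then every limit point $x_*$ is stationary, and $H=G(x_*)$ has the following properties.*

*(a) $\lambda_{\min}(H)\ge-\nu_*\|H\|$.*

*(b) If all trials are Cauchy–eigenpoint steps, then $\lambda_{\min}(H)\ge-\|H\|/(2\gamma_2^2)$.*

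*Proof.* Stationarity follows from Lemma 2. Assume $\lambda=-\lambda_{\min}(H)>0$. In (a) we may assume $\gamma_2\kappa_{\rm mdc}>1$, as the claim is otherwise trivial.

For each $T$, take $k=k(T)$ from Lemma 3. For $k\le j<k+T$, (4) gives
$$\|d_j\|\le(1+1/T)\Delta_k/\gamma_2\le(1+1/T)\Delta_j/\gamma_2.$$
We claim that $\|g_j\|/\Delta_j$ is bounded, uniformly in these $j$ and in large $T$. In (a), either $\|g_j\|\le M\Delta_j$, or (H3) yields
$$\Big(\kappa_{\rm mdc}-\frac{1+1/T}{\gamma_2}\Big)\|g_j\|\le\tfrac12M\Delta_j.$$
In (b), $\|d_j\|<\Delta_j$ for large $T$. Hence $d_j$ is an interior Cauchy point and $\|g_j\|\le M\|d_j\|$. This proves the claim.

Along a diagonal subsequence of $T\to\infty$, we obtain limits $g_{k+i}/\Delta_k\to\bar g_i$ and $d_{k+i}/\Delta_k\to\bar d_i$ for every $i\ge0$. Also $B_{k+i}\to H$ and $\Delta_{k+i}/\Delta_k\to1$. By continuity of $G$,
$$\bar g_{i+1}=\bar g_i+H\bar d_i,\qquad\|\bar d_i\|\le1/\gamma_2,\qquad\sup_i\|\bar g_i\|<\infty.\tag{6}$$

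*Part (a).* By (6), the orthogonal projection $v$ of $\bar g_i$ onto $\ker H$ is independent of $i$. Put $\pi_i=-\bar g_i^T\bar d_i-\frac12\bar d_i^TH\bar d_i$. Passing to the limit in (H3) and (H5), and using $\|\bar g_i\|\ge\|v\|$, gives
$$\pi_i\ge\max\big\{\kappa_{\rm sod}\lambda,\ \kappa_{\rm mdc}\|v\|\min\{1,\|v\|/\|H\|\}\big\}.\tag{7}$$
Let $\phi(a)=\frac12a^TH^+a$, where $H^+$ is the pseudoinverse. Since $HH^+\bar g_i=\bar g_i-v$,
$$\pi_i=\phi(\bar g_i)-\phi(\bar g_{i+1})-v^T\bar d_i.$$
Average this identity over $0\le i<m$ and let $m\to\infty$. The values $\phi(\bar g_i)$ are bounded, so the right side of (7) is at most $\|v\|/\gamma_2$. Consequently,
$$\|v\|\ge\gamma_2\kappa_{\rm sod}\lambda>0,\qquad\min\{1,\|v\|/\|H\|\}\le\frac1{\gamma_2\kappa_{\rm mdc}}<1.$$
Together these give $\lambda\le\|H\|/(\kappa_{\rm mdc}\kappa_{\rm sod}\gamma_2^2)$. As also $\lambda\le\|H\|$, (a) follows.

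*Part (b).* An interior Cauchy point $d_j$ equals $-\alpha g_j$ with $\alpha=\|d_j\|^2/(d_j^TB_jd_j)$, and it predicts the reduction $\frac12d_j^TB_jd_j$. It was preferred to an eigenpoint, so $d_j^TB_jd_j\ge|\tau_j|\Delta_j^2$. In the limit,
$$\bar d_i^TH\bar d_i\ge\lambda,\qquad\bar d_i=-\alpha_i\bar g_i,\qquad\frac1{\|H\|}\le\alpha_i\le\frac1{\gamma_2^2\lambda}.\tag{8}$$
Suppose that $\lambda>\|H\|/(2\gamma_2^2)$. Then $\sup_i\alpha_i<2/\|H\|$, and hence $\sup_i|1-\alpha_i\xi|<1$ for each positive eigenvalue $\xi$ of $H$. Since $\bar g_{i+1}=(I-\alpha_iH)\bar g_i$, the components of $\bar g_i$ and $\bar d_i$ in the corresponding eigenspaces tend to zero. Thus $\limsup_i\bar d_i^TH\bar d_i\le0$, contrary to (8). □

**Remark 2.** If the subproblems are solved globally, then $\|d_k\|=\Delta_k$ whenever $\tau_k<0$. This is incompatible with (4) for large $T$, so in the setting of Theorem 2 all limit points are then second-order stationary. The loss comes from combining approximate solutions with an update based on the step length.

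## 4 Worst-case examples

We first show that the condition in Theorem 1 is necessary, and that the other two ratios have no corresponding guarantee.

**Theorem 3.** *Let Algorithm 1 use the maximum (1) with $N\ge1$. Suppose that it uses either the monotone ratio with $\gamma_1\gamma_2^N\ge1$, or the hybrid or classical ratio with any parameters. Then there are a convex coercive $f\in C^\infty(\mathbb R^2)$ and a run satisfying (H1)–(H5) with $\limsup_k\|g_k\|>0$. All $B_k$ are positive definite and all subproblems are solved exactly.*

*Proof.* Let $f(\xi,y)=\zeta(\xi)+y^2/2$, where $\zeta$ is smooth, convex, coercive and zero on $[-1,1]$. We prescribe factors $t_k\le\frac12$, heights $y_{k+1}=t_ky_k\ne0$, and lengths $\ell_k$ with $|y_{k+1}-y_k|\le\ell_k\le1$. Starting from $\xi_0=0$, set
$$\xi_{k+1}=\xi_k\pm\sqrt{\ell_k^2-(y_{k+1}-y_k)^2},$$
with a sign that keeps $|\xi_{k+1}|\le1$. Then $\|d_k\|=\ell_k$ and $g_k=(0,y_k)$. Define
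$$B_k=\frac{g_kg_k^T}{(1-t_k)y_k^2}+I-\frac{d_kd_k^T}{\ell_k^2}.$$
This matrix is positive definite, $\|B_k\|\le3$, and $B_kd_k=-g_k$. Thus $d_k$ solves the subproblem whenever the radius is at least $\ell_k$. Moreover, $\mathrm{Pred}_k=(1-t_k)y_k^2/2$ and $\rho=1+t_k$.

Put $Y_0=2^{-\mathscr I}\gamma_2^{-N}$ and $Y_j=Y_0(1+2^{-j})/2$. Choose $\varepsilon_j>0$ so small that
$$\varepsilon_j\le2^{-N}Y_j,\qquad\varepsilon_j<Y_{j+1},\qquad\varepsilon_j(\varepsilon_j+Y_{j+1})\le Y_j^2-Y_{j+1}^2.$$
Start with radius $1$ and $y_0=2^{\mathscr I}Y_0$, and take $\mathscr I$ steps of length $1$ with factor $\frac12$. Then perform the following cycle for $j=0,1,\dots$

1. Take $N$ steps of lengths $\gamma_2^{-N},\dots,\gamma_2^{-1}$, each with factor $(\varepsilon_j/Y_j)^{1/N}$. They reduce $|y|$ from $Y_j$ to $\varepsilon_j$ and have $\rho>1$.
2. Take one step of length $1$ with factor $-Y_{j+1}/\varepsilon_j$. It has $\rho<0$. The value $Y_j^2/2$ is still in the memory, so $\hat\rho\ge1$.

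Every step passes the acceptance test, so it remains to check the radii. With the monotone ratio, the last step of a cycle leaves the radius $\gamma_1\ge\gamma_2^{-N}$, which admits the first step of the next cycle. Each of the $N$ descending steps leaves a radius of at least $\gamma_2$ times its length, which admits the following step. With the classical ratio the radius never decreases. The same holds for the hybrid ratio, because $\mathtt{Flag}\ge\mathscr I$ before the first uphill step.

Hence $\limsup_k\|g_k\|=Y_0/2>0$. Exact solutions satisfy (H3) with $\kappa_{\rm mdc}=\frac12$, and (H4) and (H5) hold vacuously. □

The main example shows that both constants in Theorem 2 are optimal.

**Theorem 4.** *Fix any parameters of Algorithm 1, either reference value, and any of the three ratios. In each of the following cases there are a coercive $f\in C^\infty(\mathbb R^4)$ and a run, with $\{f_k\}$ strictly decreasing, that satisfies (H1)–(H5) and has a limit point $x_*$ with*
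$$g(x_*)=0,\qquad G(x_*)=\operatorname{diag}(0,0,1,-\lambda).$$

*(a) The constants $\kappa_{\rm mdc}$ and $\kappa_{\rm sod}$ are prescribed, and $0<\lambda<\nu_*$.*

*(b) $0<\lambda<1/(2\gamma_2^2)$, $B_k=G_k$, and all trials are Cauchy–eigenpoint steps.*

The iterates will follow a spiral toward a circle of stationary points, a device that goes back to Curry [6]; see also [1]. In (b) they also zigzag in the manner of steepest descent [2]. We tune the slope along the spiral so that, near $x_*$, a gradient step gives enough model decrease but is too short to enlarge the radius. On the far side of the circle, one rejected eigenpoint per turn reduces the radius.

**Constants.** In case (a), put $\kappa=\kappa_{\rm sod}$ and $V=\kappa_{\rm mdc}$. Choose $P>0$ such that
$$P\min\{\kappa_{\rm mdc}P,1/\gamma_2\}>\kappa\lambda,\qquad\text{and}\qquad\kappa_{\rm mdc}P<1/\gamma_2\ \text{ if }\gamma_2\kappa_{\rm mdc}>1.\tag{9a}$$
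If $\gamma_2\kappa_{\rm mdc}\le1$, any large $P$ works. Otherwise, take $P$ slightly below $1/(\gamma_2\kappa_{\rm mdc})$ and use (5).

In case (b), put $\kappa=\frac12$ and $V=2$. Since $\lambda<1/(2\gamma_2^2)$, we can choose $P>0$ with
$$2P^2>\kappa\lambda,\qquad2\sqrt2\,P<1/\gamma_2.\tag{9b}$$

**The objective.** Let $\Sigma\subset\mathbb R^2$ be the strip of points
$$u=(1+\theta^{-1}+z\theta^{-3})(\cos\theta,\sin\theta),\qquad\theta>10,\quad|z|<1.$$
Its turns are disjoint, so $\theta$ and $z$ are smooth functions on $\Sigma$. Put $s=\theta-z^2/(2\theta^4)$. Each derivative of $\theta$, $z$ and $s$ is bounded by a constant times a power of $\theta$.

In the polar frame $e_r,e_\theta$, differentiating $z=\theta^3(\|u\|-1)-\theta^2$ gives
$$\nabla z=\theta^3e_r+O(\theta)e_\theta,\qquad\nabla s=-(z/\theta)e_r+(1+O(\theta^{-1}))e_\theta.$$
Therefore
$$\|\nabla s\|=1+O(\theta^{-1}),\qquad\nabla z^T\nabla s=-\theta^2z+O(\theta).\tag{10}$$

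Choose smooth functions with the following properties.

- $D:\mathbb R\to(0,\infty)$ is nonincreasing, equals $1$ on $[3-2\pi,2]$, and satisfies $D(s+2\pi)=\gamma_1D(s)$.
- $\sigma:\mathbb R\to[0,\frac34]$ is $2\pi$-periodic, equals $0$ on $[-1,1]$, and equals $\frac34$ on $[2,4]$.
- $\beta:\mathbb R^2\to[0,\lambda]$ is supported within distance $\frac12$ of $(1,0)$, and $\beta(1,0)=\lambda$.
- $\omega:\Sigma\to[0,1]$ is a product of cutoffs in $z$ and $\theta$. It equals $1$ if $|z|\le\frac12$ and $\theta\ge12$, and $0$ if $|z|\ge\frac34$ or $\theta\le11$.
- $\zeta:\mathbb R^2\to[0,\infty)$ is coercive and vanishes for $\|u\|\le2$.

Define
$$p(s)=PD(s)^{1+\sigma(s)},\qquad h(u)=\omega\int_s^\infty p(t)\,dt,\qquad b(u)=\beta(u)+\omega\,\frac{\gamma_1VP^2}{\kappa}D(s)^{3/4+\sigma(s)},$$
where the terms containing $\omega$ are zero outside $\Sigma$.

The function $D$ decays exponentially, and $p^{(m)}(s)=O(s^mp(s))$ for every $m$. Thus $h$ and all its derivatives decay exponentially in $\theta$, and the same holds for $b-\beta$. The distance from $u\in\Sigma$ to the unit circle is comparable to $1/\theta$. Hence $h$ and $b-\beta$ are $C^\infty$ on $\mathbb R^2$ and vanish to infinite order on that circle.

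For $x=(u,w,y)\in\mathbb R^2\times\mathbb R\times\mathbb R$, set
$$f(x)=h(u)+\zeta(u)+\tfrac12w^2-\tfrac12b(u)y^2+y^3+y^4.$$
This function is coercive, since $h$ and $b$ are bounded. For $y=0$ and $\|u\|<2$,
$$g=(\nabla h,w,0),\qquad G=\operatorname{diag}(\nabla^2h,1,-b).\tag{11}$$
In particular, $x_*=(1,0,0,0)$ has the required gradient and Hessian.

**The steps.** Start at $\theta=2\pi j_0$, $z=0$, $y=0$, with radius $\gamma_1^{j_0}$, where $j_0$ is a large integer. Subscript $k$ denotes evaluation at $x_k$. Define the *gradient step* $c_k=-\alpha_kg_k$ as follows.

- In case (a), take $w_0=0$, $B_k=\operatorname{diag}(0,0,1,-b_k)$ and $\alpha_k=\min\{\kappa_{\rm mdc},\Delta/(\gamma_2\|g_k\|)\}$.
- In case (b), take $w_0=\|\nabla h_0\|$, $B_k=G_k$ and $\alpha_k=\|g_k\|^2/(g_k^TG_kg_k)$.

At radius $\Delta$, the trial step is $c_k$ if
$$\mathrm{Pred}_k(c_k)\ge\kappa b_k\Delta^2,\tag{12}$$
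and it is $\Delta e_4$ otherwise, where $e_4=(0,0,0,1)$.

Below, $o(1)$ denotes a quantity that tends to zero as $j_0\to\infty$, uniformly in $k$. The symbol $\tilde O(\cdot)$ hides a constant times a fixed power of $\theta$, both independent of $k$ and $j_0$. For example, $\tilde O(p_k)=o(1)$.

**Lemma 4.** *Let $j_0$ be large. As long as all accepted steps are gradient steps, we have $y_k=0$, $|z_k|\le\frac14$, $\alpha_k=O(1)$ and*
$$s_{k+1}-s_k=(1+o(1))\alpha_kp_k,\qquad p_{k+1}=(1+o(1))p_k.$$
*The step $c_k$ has $\rho=1+o(1)$. In case (a), $w_k=0$ and*
$$\|g_k\|=(1+o(1))p_k,\qquad\mathrm{Pred}_k(c_k)=\|g_k\|\min\{\kappa_{\rm mdc}\|g_k\|,\Delta/\gamma_2\}.\tag{13a}$$
*In case (b), $|w_k|=(1+o(1))p_k$ and*
$$\|c_k\|=(2\sqrt2+o(1))p_k,\qquad\mathrm{Pred}_k(c_k)=(2+o(1))p_k^2.\tag{13b}$$

*Proof.* By (11), gradient steps preserve $y=0$, and in case (a) they preserve $w=0$. In case (b), put $q_k=|w_k|/\|\nabla h_k\|$. We argue by induction, assuming $|z_i|\le\frac14$ and, in case (b), $\frac12\le q_i\le2$ for $i\le k$.

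Within distance $O(p_k)$ of $u_k$ we have $\omega=1$ and
$$p=(1+o(1))p_k,\qquad\nabla h=-p\nabla s,\qquad\|\nabla^2h\|+\|\nabla^3h\|=\tilde O(p_k).\tag{14}$$
In case (b), it follows that $\alpha_k=(1+q_k^{-2})(1+o(1))\in[1,6]$. In both cases, therefore, $u_{k+1}=u_k+t\nabla s_k$ with $t=\alpha_kp_k=O(p_k)$. Taylor's formula and (10) give
$$s_{k+1}=s_k+(1+o(1))t,\qquad z_{k+1}=(1-t\theta_k^2)z_k+O(t\theta_k).$$
Since $t\theta_k^2=o(1)$, we obtain $|z_{k+1}|\le\frac14-\frac14t\theta_k^2+O(t\theta_k)\le\frac14$.

In case (b), the choice of $\alpha_k$ gives $g_k^T(g_k+G_kc_k)=0$. By (14), $g_{k+1}=g_k+G_kc_k+\tilde O(p_k^3)$, and so
$$w_kw_{k+1}+\nabla h_k^T\nabla h_{k+1}=\tilde O(p_k^4).$$
Also $\nabla h_{k+1}-\nabla h_k=\tilde O(p_k^2)$. The angle between these two gradients is thus $\tilde O(p_k)$, and its cosine is $1+\tilde O(p_k^2)$. Dividing by their norms yields $q_kq_{k+1}=1+\tilde O(p_k^2)$. As $q_0=1$ and $s_{i+1}-s_i\ge p_i/2$, there is a constant $C$ such that
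$$|\log q_{k+1}|\le\sum_{i\le k}\tilde O(p_i^2)\le C\int_{2\pi j_0}^\infty s^Cp(s)\,ds=o(1).$$
This closes the induction and gives $\alpha_k=2+o(1)$, which proves (13b). Formula (13a) follows from (10), (14) and the definition of $B_k$.

Finally, the model error is $\tilde O(p_k\|c_k\|^2)$ in case (a) and $\tilde O(p_k^4)$ in case (b). In both cases it is $o(1)\,\mathrm{Pred}_k(c_k)$. □

Put $W_j=[2\pi j+2,\,2\pi j+4]$. Between $W_{j-1}$ and $W_j$ we have $D=\gamma_1^j$.

**Lemma 5.** *For large $j_0$, all accepted steps are gradient steps, with $\rho\ge\mu_2$ and $\gamma_2\|c_k\|\le\Delta_k$. The radius equals $D_k$ whenever $s_k\notin\bigcup_jW_j$. During the passage through $W_j$, exactly one trial is rejected, and it changes the radius from $\gamma_1^j$ to $\gamma_1^{j+1}$. Moreover, $s_k\to\infty$.*

*Proof.* We use induction on the trials. By Lemma 4, a gradient trial has $\hat\rho\ge\rho\ge\mu_2$. If $\gamma_2\|c_k\|\le\Delta$, it is therefore accepted and leaves the radius unchanged under all three ratios.

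*Case 1: $s_k\notin\bigcup_jW_j$ and $\Delta=D_k$.* Here $p_k\le P\Delta$. The inequality $\gamma_2\|c_k\|\le\Delta$ holds by definition in (a), and by (9b) and (13b) in (b). It remains to verify (12).

If $\beta_k\ne0$, then $s_k$ is within distance $1$ of $2\pi\mathbb Z$. Hence $\sigma_k=0$, $p_k=P\Delta$ and $b_k\le\lambda+o(1)$. Now (12) follows from (9a) and (13a), or from (9b) and (13b).

If $\beta_k=0$, then
$$\kappa b_k\Delta^2=\gamma_1VP^2D_k^{11/4+\sigma_k}.$$
This is at most $\gamma_1Vp_k^2$, because $\sigma_k\le\frac34$, and it is also $o(1)\,p_k\Delta$. Since $\gamma_1<1$, (13a) or (13b) again gives (12).

*Case 2: $s_k\in W_j$ and $\Delta\in\{\gamma_1^j,\gamma_1^{j+1}\}$.* Now $\beta_k=0$ and $p_k=PD_k^{7/4}=o(1)\Delta$. Hence $\gamma_2\|c_k\|<\Delta$ and $\mathrm{Pred}_k(c_k)=(1+o(1))Vp_k^2$. Test (12) becomes
$$\gamma_1\Delta^2\le(1+o(1))D_k^2.$$
It always holds for $\Delta=\gamma_1^{j+1}$. For $\Delta=\gamma_1^j$ it fails when $s_k\in[2\pi j+3,2\pi j+4]$, where $D_k=\gamma_1^{j+1}$. The increments of $s_k$ are $o(1)$, so the iterates cannot cross $W_j$ without a failure.

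At the first failure, the trial is $\Delta e_4$ and $b_k=O(\Delta^{3/2})$. Thus
$$f(x_k+\Delta e_4)-f_k=(1+o(1))\Delta^3.\tag{15}$$
The accepted values have been decreasing so far, and therefore
$$A_k-f_k\le K\sum_{i<k}\eta^{k-i}(f_i-f_{i+1}).$$
For (1), this holds with $K=2^N$ and $\eta=\frac12$. For (2), it holds with $K=1$ and $\eta=\eta_{\max}$, because $A_{i+1}-f_{i+1}=(1-Q_{i+1}^{-1})(A_i-f_{i+1})$ and $1-Q_{i+1}^{-1}\le\eta_{\max}$.

By Lemma 4, $f_i-f_{i+1}=O(p_i^2)$ and $p_i/p_{i+1}=1+o(1)$. Summing a geometric series gives $A_k-f_k=O(p_k^2)=O(\Delta^{7/2})$. Comparison with (15) shows that $\rho\le\hat\rho<0$. The trial is rejected and the radius becomes $\gamma_1^{j+1}$ under all three ratios. This is the value of $D$ on leaving $W_j$, which completes the induction.

If $\{s_k\}$ were bounded, then $p_k$ and $\Delta_k$ would be bounded away from zero. So would the increments of $s_k$, which is impossible. □

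*Proof of Theorem 4.* By Lemmas 4 and 5, $\{f_k\}$ is strictly decreasing, $s_k\to\infty$, $s_{k+1}-s_k\to0$ and $w_k\to0$. Since $\theta_k-s_k\to0$ and $\|u_k\|\to1$, the point $x_*$ is a limit point. Assumptions (H1) and (H2) are clear, and (H4) follows from $\nabla^2h_k\to0$.

In case (b), we have $\|\nabla^2h_k\|=\tilde O(D_k^{1+\sigma_k})=o(1)\,b_k$. Hence $-b_k$ is the simple smallest eigenvalue of $G_k$, with eigenvector $e_4\perp g_k$. The step $\Delta e_4$ is thus an eigenpoint, with predicted reduction $\frac12b_k\Delta^2$. Since $\|c_k\|<\Delta$ at every trial, $c_k$ is the Cauchy point. Test (12) therefore selects a Cauchy–eigenpoint step, and (H3) and (H5) follow.

In case (a), we have $\tau_k=-b_k$ and $\|B_k\|\ge1$. If $\gamma_2\kappa_{\rm mdc}\le1$, then (13a) gives (H3) for $c_k$ directly. Otherwise, (9a) and the bounds on $p_k/\Delta$ in the proof of Lemma 5 give $\kappa_{\rm mdc}\|g_k\|<\Delta/\gamma_2$ at every trial. Then $\mathrm{Pred}_k(c_k)=\kappa_{\rm mdc}\|g_k\|^2$, and (H3) holds again. When $c_k$ is tried, (12) gives (H5). When $\Delta e_4$ is tried,
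$$\mathrm{Pred}_k(\Delta e_4)=\tfrac12b_k\Delta^2\ge\kappa_{\rm sod}b_k\Delta^2>\mathrm{Pred}_k(c_k),$$
so this trial also satisfies both assumptions. □

## 5 Conclusion

The expansion factor $\gamma_2$ has two different effects on the methods of [3]. With the averaged reference value and (H1)–(H5), increasing it can reduce the relative negative curvature possible at a limit point, but never to zero. The optimal bound is (5), and it is $1/(2\gamma_2^2)$ for Cauchy–eigenpoint steps.

With the maximum, a small factor is needed. On convex problems satisfying (H1)–(H3), the monotone ratio guarantees $g_k\to0$ exactly when $\gamma_1\gamma_2^N<1$, while the hybrid and classical ratios give no such guarantee for $N\ge1$. For the values $\gamma_1=\frac14$ and $\gamma_2=3$ in [3], the condition allows only $N\le1$, whereas the experiments there use $N=10$.

These examples concern statements about all limit points. They do not contradict $\liminf_k\|g_k\|=0$ or the existence of one second-order stationary limit point. Theorem 4 uses a nonanalytic objective and a specially chosen start, and we have not determined whether the two optimal constants are attained.
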